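\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\sat}{\mathrm{sat}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\diag}{\mathrm{diag}}

\title{Training Saturates in Width on Dense Computational Graphs,\\ but at No Computable Width on Sparse Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when a wide neural network can be replaced, before any data are seen, by a narrow one that trains in the same way on every task. We study deep sigmoid networks in the mean-field scaling, trained by gradient descent with layerwise learning rates, weight decay and optional noise. First, noiseless training has exactly the distinguishing power of the Weisfeiler--Leman test: two networks make the same predictions after every run if and only if color refinement cannot tell their computational graphs apart. This gives a necessary and sufficient condition for an infinite-width limit of training to exist. Second, if the graph is dense, a random subnetwork of width $O(\epsilon^{-2})$ reproduces all runs of bounded length to accuracy $\epsilon$, simultaneously for all data sets and independently of the input dimension. Third, if the graph is sparse, the width needed to reproduce $n$ noisy steps to accuracy $1/n$ is finite but has no computable upper bound. This holds already with two inputs and two hidden layers joined by a graph of maximum degree four.
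\end{abstract}

\section{Introduction}

Small networks are routinely used as stand-ins for large ones. Hyperparameters are tuned on narrow proxies \citep{yang}, and the lottery ticket hypothesis predicts subnetworks that train as well as the whole \citep{frankle}. Both rest on the expectation that, beyond some size, added width changes little.

\citet{rjl} give a graph-theoretic reason for such saturation. They view the forward pass as message passing on the computational graph. From the weak regularity lemma they deduce that a network with weights of order $1/\text{width}$ computes nearly the same function as one of width $2^{O(1/\epsilon^2)}$. They suggest that sparse connectivity is the way past this limit, and that the theory of graph neural networks (GNNs) should explain other aspects of ordinary networks too.

Their result concerns the function that a network computes. At that level sparse networks saturate as well: in fixed dimension, networks with bounded row sums are equi-Lipschitz, and they admit approximations of polynomial width \citep{ew}. But a network is also a starting point for learning, and two networks that compute the same function can learn very differently. We therefore ask: \textbf{Does width saturate for training, and does the answer depend on whether the computational graph is dense?}

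Mean-field theory describes wide training on a given data distribution, for one hidden layer \citep{mmn,cb} and for several \citep{aoy,np}. The closest result to our compression theorem is due to \citet{np}, who couple a sampled finite network to a limiting one. We use this coupling, but control all data sets and schedules with a single sample. \citet{wang25} preserve training dynamics by matching moments within a permutation-symmetric layer, and \citet{wang26} compress the function of a deep network independently of its width. Graph limits have also been applied to gradient flows \citep{oh} and to pruning masks \citep{pham}.

For GNNs, the equivalence of message passing, color refinement and tree homomorphism counts is well established \citep{xu,morris,dvorak,dgr}, including on graphons \citep{gr,boker}. It is also known that gradient descent preserves clones of neurons \citep{fa,joudaki}, and that first-order iterations expand in trees \citep{wzf}. These facts account for the easy half of our first theorem. Its new half is that gradient descent with one fixed activation, observed only through a scalar output, detects everything that color refinement does.

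\textbf{Contributions.}
\begin{enumerate}
\item We find the complete invariant of a network under noiseless training. It is the Weisfeiler--Leman (WL) quotient of the computational graph (Theorem~\ref{thm:wl}). The statement is uniform in the width, so it characterizes the sequences of networks whose training converges (Corollary~\ref{cor:limit}).
\item We compress the entire training behavior of a dense network to width $O(\epsilon^{-2})$, without looking at the data (Theorem~\ref{thm:dense}).
\item We show that no such theorem holds for sparse networks with any computable bound (Theorem~\ref{thm:sparse}). The proof combines the method of Theorem~\ref{thm:wl} with the undecidability theorem behind the refutation of the Aldous--Lyons conjecture \citep{bclv,bcv}.
\end{enumerate}

\section{Preliminaries}

\paragraph{Signals and Kernels.}
Fix an input dimension $d$ and a depth $L\ge2$. The layers are finite sets $V_0=[d],V_1,\dots,V_L$, where $V_L$ is a single point. The \emph{width} is the size of the largest hidden layer $V_1,\dots,V_{L-1}$. A \emph{signal} is a function $\phi:V_\ell\to\R$, and $\av\phi$ denotes its mean. Products of signals are pointwise. A \emph{kernel} $K:V_\ell\times V_{\ell-1}\to\R$ acts by
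\[
(K\phi)(u)=\av{K(u,\cdot)\phi},\qquad (K^*\psi)(v)=\av{K(\cdot,v)\psi}.
\]
We write $\psi\otimes\phi$ for the kernel $(u,v)\mapsto\psi(u)\phi(v)$.

\paragraph{Neural Networks.}
A network $\theta$ consists of $2L$ \emph{blocks}: kernels $K_\ell$ and biases $b_\ell:V_\ell\to\R$, for $\ell\in[L]$. Let $\sigma(z)=1/(1+e^{-z})$. On an input $x\in[0,1]^d$, the forward and backward passes are
\begin{align*}
h_0&=x,& z_\ell&=K_\ell h_{\ell-1}+b_\ell,& h_\ell&=\sigma(z_\ell),\\
\delta_L&=1,& g_\ell&=K_{\ell+1}^*\delta_{\ell+1},& \delta_\ell&=\sigma'(z_\ell)\,g_\ell.
\end{align*}
The output is $f_\theta(x)=z_L$. We write $w_j=K_1(\cdot,j)$ for the weights leaving input $j$, and $a=K_L^*1$ for the output weights.

\begin{definition}[Dense, Bounded and Sparse Networks]
Let $B$ be a positive integer. A network is \emph{$B$-dense} if all entries of all blocks lie in $[-B,B]$. It is \emph{$B$-bounded} if this holds for the biases, $K_1$ and $K_L$, and every row and column of every $|K_\ell|$ has mean at most $B$. It is \emph{sparse} if it is $1$-bounded and each kernel between hidden layers has at most four nonzero entries in each row and column.
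\end{definition}

Up to a factor $L+2$ in $B$, the first condition is the strong denseness of \citet{rjl}. The second bounds the induced infinity norms of the forward and backward maps. Every $B$-dense network is $B$-bounded.

\paragraph{Training Runs.}
A \emph{step} uses a finite batch of examples $(x,y)\in[0,1]^d\times\{0,1\}$. With $c=\sigma(f_\theta(x))-y$, it updates
\begin{align*}
K_\ell&\leftarrow(1-\lambda_\ell)K_\ell-\eta_\ell\,\E_{\rm batch}[c\,\delta_\ell\otimes h_{\ell-1}],\\
b_\ell&\leftarrow(1-\lambda'_\ell)b_\ell-\eta'_\ell\,\E_{\rm batch}[c\,\delta_\ell]+\sqrt{\tau_\ell}\,\xi_\ell .
\end{align*}
This is gradient descent on the cross-entropy loss in the mean-field scaling. The entries of $\xi_\ell$ are fresh standard Gaussians. The learning rates $\eta_\ell,\eta'_\ell$, decay rates $\lambda_\ell,\lambda'_\ell$ and noise variances $\tau_\ell$ lie in $[0,1]$, with $\tau_L=0$. The rule is the same for all networks; in particular, updates to a sparse network are not masked.

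A \emph{run} $\rho$ is a finite sequence of steps, each with its own batch and hyperparameters. Its \emph{length} is the sum, over its steps, of the largest learning rate plus the largest noise variance. Thus a short run may have arbitrarily many small steps. A run is \emph{noiseless} if all variances vanish. We write $\rho\theta$ for the trained network and
\[
\Out_{\rho,x}(\theta)=\E f_{\rho\theta}(x).
\]
To put all runs on one probability space, we give each hidden neuron an independent Brownian motion, whose successive increments supply its noise.

\paragraph{Saturation Width.}
Let $\mathcal C$ be a class of $B$-bounded networks. Its \emph{saturation width} $\sat_B(\mathcal C;n,\epsilon)$ is the least $m$ with the following property. For every $\theta\in\mathcal C$ there is a $B$-bounded $\theta'$ of the same depth and of width at most $m$ such that
\[
|\Out_{\rho,x}(\theta)-\Out_{\rho,x}(\theta')|\le\epsilon
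\]
for all $x$ and all runs $\rho$ of at most $n$ steps with batch size one.

\paragraph{Color Refinement.}
The \emph{labels} of the hidden neurons are the biases, together with $w_1,\dots,w_d$ on $V_1$ and $a$ on $V_{L-1}$. The \emph{stable coloring} is the coarsest partition of the hidden layers such that the labels are constant on cells, and each $K_\ell$ and $K_\ell^*$ between hidden layers preserves the property of being constant on cells. This is color refinement, or the one-dimensional WL test, in its version for matrices \citep{gkms}. The \emph{quotient} records $b_L$, the relative size and labels of each cell, and the average of each kernel over each pair of cells. Two networks, possibly of different widths, are \emph{WL-equivalent} if their quotients are isomorphic.

A \emph{feature} is an expression for a signal on a hidden layer. It is built from $1$ and the labels by linear combinations, products, and the operators $K_\ell,K_\ell^*$ between hidden layers. A \emph{tree statistic} is either $b_L$ or the mean $\av\phi$ of a feature. Such a mean is a linear combination of homomorphism densities of labeled trees. Two networks are WL-equivalent exactly when all their tree statistics agree (Lemma~\ref{lem:quotient}).

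\section{Gradient Descent as Color Refinement}

Backpropagation sends messages along the computational graph in reverse, and a gradient update adds a product of two signals to a kernel. A noiseless run is therefore a message passing algorithm on the initial graph. It is a very restricted one: the activation is fixed, the trainer cannot address individual neurons, and only one number is read out. Nevertheless it has the full distinguishing power of message passing. Proofs for this section are in Appendix~\ref{app:wl}.

\begin{theorem}[Training and Color Refinement]\label{thm:wl}
Let $(\theta_i)$ and $(\theta'_i)$ be sequences of $B$-bounded networks of arbitrary widths, with the same $d$ and $L$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\Out_{\rho,x}(\theta_i)-\Out_{\rho,x}(\theta'_i)\to0$ for every noiseless run $\rho$ and every $x$.
\item[(b)] $t(\theta_i)-t(\theta'_i)\to0$ for every tree statistic $t$.
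\end{enumerate}
In particular, two networks make the same predictions after every noiseless run if and only if they are WL-equivalent.
\end{theorem}

\paragraph{Idea of the Proof.}
We treat the trainer as the controller of a dynamical system and study iterated derivatives of the output, as in nonlinear observability theory \citep{hk}. Weight decay separates each gradient field into its homogeneous parts. Commutators of these parts turn the biases into registers, in which signals can be multiplied and sent to neighboring layers. This computes every feature that does not involve the initial biases. Those are handled by first encoding them in the degrees of the neurons.

\paragraph{Comparison With the Cut Distance.}
Equivalence under training lies strictly between equality of functions and vanishing cut distance. Two neurons with equal incoming and opposite outgoing weights contribute nothing to the function, but they do contribute to the tree statistics. In the other direction, take $L=3$ and constant labels. Let $K_2$ be either the constant $1/2$ or the indicator of two equal diagonal blocks. These two networks are far apart in cut distance, but they are WL-equivalent, so no noiseless run separates them.

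\section{Compression of Training}

Given a network $\theta$ and an integer $m$, choose independently in each hidden layer a uniformly random set $S_\ell$ of $\min(m,|V_\ell|)$ neurons. Let $\theta_S$ be the restriction of all blocks to these neurons. It is trained on its own, with means taken over $S_\ell$ and with each neuron keeping its Brownian motion. Proofs for this section are in Appendix~\ref{app:dense}.

\begin{theorem}[Dense Networks Saturate]\label{thm:dense}
For every $B$-dense network $\theta$ and every $T\ge0$,
\[
\E\,\sup_{\rho,\,x}\big|f_{\rho\theta}(x)-f_{\rho\theta_S}(x)\big|\le\frac{C}{\sqrt m},
\qquad C=\exp\big((2+B+T)^{c_L}\big),
\]
where the supremum is over all runs of length at most $T$ and all inputs, and $c_L$ depends only on $L$. Consequently, the class of $B$-dense networks has saturation width at most $\lceil C^2/\epsilon^2\rceil$ for $n$ steps and accuracy $\epsilon$, with $T=2n$.
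\end{theorem}

The bound does not depend on the original width, the input dimension, the batch sizes or the number of steps. Since the supremum is inside the expectation, one subnetwork serves for all tasks, including tasks chosen after inspecting it. Together, Theorems~\ref{thm:wl} and~\ref{thm:dense} say exactly when dense training has a limit.

\begin{corollary}[Infinite-Width Limits]\label{cor:limit}
For a sequence of $B$-dense networks with fixed $d$ and $L$, the following are equivalent: (i) every tree statistic converges; (ii) $\Out_{\rho,x}$ converges for every noiseless run and every input; (iii) for every $T$, it converges uniformly over all inputs and all noiseless runs of length at most $T$.
\end{corollary}

For one hidden layer, (i) is weak convergence of the empirical distribution of the neurons, the usual hypothesis of mean-field theory. The corollary identifies its replacement at every depth, with no assumption on how the weights were generated.

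\paragraph{Why Sampling Suffices.}
\citet{rjl} set random sampling aside because its success event can depend on the input. For dense kernels this can be overcome by a standard Rademacher argument, since the class $\{K\phi:\|\phi\|_\infty\le1\}$ has complexity at most $B/\sqrt m$ as a class of functions of the neuron. We show that the signals reachable by all runs of bounded length still have complexity $O(m^{-1/2})$. For the empty run only a Lipschitz activation is needed, so the static width bound $2^{O(1/\epsilon^2)}$ improves to $O(\epsilon^{-2})$ for ReLU as well.

\paragraph{Why Not ReLU?}
Once there is training, the theorem fails for ReLU, whose derivative can read off the sign of an arbitrarily small signal.

\begin{proposition}\label{prop:relu}
Let the hidden activation be ReLU, with $d=1$ and $L=3$. For every $m$ there is a $1$-dense network whose outputs after one noiseless step are not reproduced to accuracy $1/10$ by any network of width at most $m$.
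\end{proposition}

\section{Implications for Sparse Networks}

Theorem~\ref{thm:wl} turns inequalities for dense graphs into limits on what dense networks can do in training. Proofs for this section are in Appendix~\ref{app:sparse}.

\begin{corollary}\label{cor:imitate}
For every $B$ there is a sparse network of depth $3$ whose noiseless outputs are not the pointwise limit of those of any sequence of $B$-dense networks of depth $3$.
\end{corollary}

A proxy for a sparse network must therefore be allowed to be sparse too, as it is in our definition of saturation width. Even so, its width cannot be bounded effectively.

\paragraph{Subgroup Tests.}
A \emph{test} $\mathcal T$ consists of words $\omega_1,\dots,\omega_q$ in the free group on $k$ generators and a function $\chi:\{0,1\}^q\to[0,1]\cap\mathbb Q$. For a $k$-tuple $\pi$ of permutations of a finite set $V$, put
\[
\val(\mathcal T,\pi)=\frac1{|V|}\sum_{v\in V}\chi\big(\mathbf 1[\omega_1(\pi)v=v],\dots,\mathbf 1[\omega_q(\pi)v=v]\big),
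\qquad \val(\mathcal T)=\sup_{V,\pi}\val(\mathcal T,\pi).
\]
\citet{bclv} call $\val(\mathcal T)$ the sofic value. They present a test as a distribution over Boolean challenges, and averaging the challenges gives the form above. We use the following result, which builds on $\mathrm{MIP}^*=\mathrm{RE}$ \citep{mip}, as a black box.

\begin{theorem}[\citealp{bclv,bcv}]\label{thm:bclv}
No algorithm takes a test $\mathcal T$ and a rational $\alpha>0$ and returns a number within $\alpha$ of $\val(\mathcal T)$.
\end{theorem}

\begin{theorem}[Sparse Networks Saturate at No Computable Width]\label{thm:sparse}
Let $\mathcal S$ be the class of sparse networks with $d=2$ and $L=3$, and fix any $B$. Then $\sat_B(\mathcal S;n,1/n)$ is finite for every $n$, but it is not bounded above by any computable function of $n$.
\end{theorem}

For $B$-dense networks the same quantity is at most $\exp(n^{O(1)})$, by Theorem~\ref{thm:dense}.

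\paragraph{Overview of the Argument.}
It has been observed that Theorem~\ref{thm:bclv} rules out an effective regularity lemma for bounded-degree graphs \citep{ltv}. To transfer this to networks, we must recover local graph statistics from predictions, and we must handle proxies with arbitrary real weights. Noiseless training sees only trees. Noise adds random node features, which let message passing detect cycles \citep{sato,abboud}. With them, a computable combination of predictions evaluates any given test. It also certifies that the weights of a proxy encode permutations, up to a small error. A computable width bound would then reduce $\val(\mathcal T)$ to a finite search.

\section{Conclusion}

The computational graph governs how a network learns. Noiseless training depends on exactly its WL quotient. On dense graphs a sample of polynomial size captures all training behavior over a bounded horizon, whereas on sparse graphs no computable size suffices.

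The results have limits. Theorems~\ref{thm:wl} and~\ref{thm:sparse} use separate learning and decay rates for each block, and we do not know whether they hold with one learning rate and no decay. The constant in Theorem~\ref{thm:dense} grows quickly with the length of the run. Theorem~\ref{thm:sparse} is a worst-case statement that relies on noise, and it says nothing about random masks. Gaussian initializations with weights of order $1/\sqrt{\text{width}}$ lie outside our classes.

\begin{thebibliography}{99}\small
\bibitem[Abboud et al.(2021)]{abboud} R.~Abboud, \.I.~Ceylan, M.~Grohe, T.~Lukasiewicz. The surprising power of graph neural networks with random node initialization. IJCAI, 2021.
\bibitem[Ara\'ujo et al.(2019)]{aoy} D.~Ara\'ujo, R.~Oliveira, D.~Yukimura. A mean-field limit for certain deep neural networks. Preprint, 2019.
\bibitem[B\"oker et al.(2023)]{boker} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar, C.~Morris. Fine-grained expressivity of graph neural networks. NeurIPS, 2023.
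\bibitem[Bowen et al.(2024)]{bclv} L.~Bowen, M.~Chapman, A.~Lubotzky, T.~Vidick. The Aldous--Lyons conjecture I: Subgroup tests. arXiv:2408.00110.
\bibitem[Bowen et al.(2025)]{bcv} L.~Bowen, M.~Chapman, T.~Vidick. The Aldous--Lyons conjecture II: Undecidability. arXiv:2501.00173.
\bibitem[Chizat and Bach(2018)]{cb} L.~Chizat, F.~Bach. On the global convergence of gradient descent for over-parameterized models using optimal transport. NeurIPS, 2018.
\bibitem[Dell et al.(2018)]{dgr} H.~Dell, M.~Grohe, G.~Rattan. Lov\'asz meets Weisfeiler and Leman. ICALP, 2018.
\bibitem[Dvo\v r\'ak(2010)]{dvorak} Z.~Dvo\v r\'ak. On recognizing graphs by numbers of homomorphisms. J. Graph Theory, 2010.
\bibitem[E and Wojtowytsch(2020)]{ew} W.~E, S.~Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.
\bibitem[Frankle and Carbin(2019)]{frankle} J.~Frankle, M.~Carbin. The lottery ticket hypothesis. ICLR, 2019.
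\bibitem[Fukumizu and Amari(2000)]{fa} K.~Fukumizu, S.~Amari. Local minima and plateaus in hierarchical structures of multilayer perceptrons. Neural Networks, 2000.
\bibitem[Greb\'ik and Rocha(2022)]{gr} J.~Greb\'ik, I.~Rocha. Fractional isomorphism of graphons. Combinatorica, 2022.
\bibitem[Grohe et al.(2014)]{gkms} M.~Grohe, K.~Kersting, M.~Mladenov, E.~Selman. Dimension reduction via colour refinement. ESA, 2014.
\bibitem[Hermann and Krener(1977)]{hk} R.~Hermann, A.~Krener. Nonlinear controllability and observability. IEEE Trans. Automatic Control, 1977.
\bibitem[Hoeffding(1963)]{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. JASA, 1963.
\bibitem[Hutchinson(1989)]{hutch} M.~Hutchinson. A stochastic estimator of the trace of the influence matrix for Laplacian smoothing splines. Comm. Statist. Simulation Comput., 1989.
\bibitem[Ji et al.(2020)]{mip} Z.~Ji, A.~Natarajan, T.~Vidick, J.~Wright, H.~Yuen. $\mathrm{MIP}^*=\mathrm{RE}$. arXiv:2001.04383.
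\bibitem[Joudaki et al.(2025)]{joudaki} A.~Joudaki et al. Barriers for learning in an evolving world: Mathematical understanding of loss of plasticity. Preprint, 2025.
\bibitem[Ledoux and Talagrand(1991)]{lt} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem[Lyons et al.(2025)]{ltv} C.~Lyons, G.~Terlov, Z.~Vidny\'anszky. Preprint on the absence of a regularity lemma for bounded-degree graphs, 2025.
\bibitem[Mei et al.(2018)]{mmn} S.~Mei, A.~Montanari, P.-M.~Nguyen. A mean field view of the landscape of two-layer neural networks. PNAS, 2018.
\bibitem[Morris et al.(2019)]{morris} C.~Morris et al. Weisfeiler and Leman go neural. AAAI, 2019.
\bibitem[Nguyen and Pham(2023)]{np} P.-M.~Nguyen, H.~T.~Pham. A rigorous framework for the mean field limit of multilayer neural networks. Math. Stat. Learn., 2023.
\bibitem[Oh et al.(2024)]{oh} S.~Oh, S.~Pal, R.~Somani, R.~Tripathi. Gradient flows on graphons. J. Theoret. Probab., 2024.
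\bibitem[Pham et al.(2026)]{pham} H.~Pham, T.-A.~Ta, L.~Tran-Thanh. Pruning at initialisation through the lens of graphon limit. arXiv:2602.06675.
\bibitem[Rauchwerger et al.(2026)]{rjl} L.~Rauchwerger, S.~Jegelka, R.~Levie. Neural networks with dense computational graphs are not universal approximators. arXiv:2602.07618.
\bibitem[Sato et al.(2021)]{sato} R.~Sato, M.~Yamada, H.~Kashima. Random features strengthen graph neural networks. SDM, 2021.
\bibitem[Wang et al.(2024)]{wzf} T.~Wang, X.~Zhong, Z.~Fan. Universality of approximate message passing algorithms and tensor networks. Ann. Appl. Probab., 2024.
\bibitem[Wang et al.(2025)]{wang25} H.-Y.~Wang, D.~Luo, T.~Poggio, I.~Chuang, L.~Ziyin. A universal compression theory. Preprint, 2025.
\bibitem[Wang et al.(2026)]{wang26} H.-Y.~Wang, M.~Wang, L.~Ziyin. Width-independent compressibility of deep neural networks. arXiv:2608.21752.
\bibitem[Xu et al.(2019)]{xu} K.~Xu, W.~Hu, J.~Leskovec, S.~Jegelka. How powerful are graph neural networks? ICLR, 2019.
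\bibitem[Yang et al.(2022)]{yang} G.~Yang et al. Tensor Programs V: Tuning large neural networks via zero-shot hyperparameter transfer. arXiv:2203.03466.
\end{thebibliography}

\appendix

\section{Proofs for Gradient Descent as Color Refinement}\label{app:wl}

We start with a standard fact and a uniform smoothness bound.

\begin{lemma}\label{lem:quotient}
Two networks are WL-equivalent if and only if all their tree statistics agree.
\end{lemma}
\begin{proof}
In a given network, the features of a layer form a unital algebra of signals. They are therefore exactly the signals constant on the cells of some partition. This partition is stable, and by induction every feature is constant on the cells of any stable partition. So it is the stable coloring. The action of $K_\ell$ and $K_\ell^*$ on such signals is determined by the quotient, and hence so are the statistics.

Conversely, suppose the statistics agree. A feature vanishes in one network exactly when it vanishes in the other, because $\av{\phi^2}$ agrees. Evaluating the same features in both networks thus gives isomorphisms of algebras, and so bijections of cells. These preserve the labels, the sizes $\av{\mathbf 1_P}$, and the numbers $\av{\mathbf 1_PK_\ell\mathbf 1_Q}$.
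\end{proof}

For a random signal put $\|\phi\|_{(p)}=\max_v(\E|\phi(v)|^p)^{1/p}$. In a $B$-bounded network, the inequalities of Minkowski and H\"older give
\begin{equation}\label{eq:norms}
\|K_\ell\phi\|_{(p)}\le B\|\phi\|_{(p)},\qquad \|K^*_\ell\phi\|_{(p)}\le B\|\phi\|_{(p)},\qquad \|\phi\psi\|_{(p)}\le\|\phi\|_{(2p)}\|\psi\|_{(2p)}.
\end{equation}

\begin{lemma}\label{lem:smooth}
Consider runs of $n$ steps with batch size one and fixed targets $y$. Then $\Out_{\rho,x}(\theta)$ is a smooth function of the inputs, the learning and decay rates, and the amplitudes $\sqrt{\tau_\ell}$. On $B$-bounded networks, each partial derivative is bounded by a number computable from its order and from $B,d,L,n$.
\end{lemma}
\begin{proof}
After each step, a kernel is a multiple of its initial value plus a sum of terms $\psi\otimes\phi$. The output is therefore obtained from these variables, the initial biases and the noise by a list of operations that does not depend on the widths. The operations are sums, products, means, derivatives of $\sigma$, and the initial operators $K_\ell,K_\ell^*$. The same holds for each partial derivative of the output. Every derivative of $\sigma$ is an integer polynomial in $\sigma$, so it has a computable bound. Now apply \eqref{eq:norms} along the list. All expressions grow at most polynomially in the noise, which justifies differentiating under the expectation.
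\end{proof}

\paragraph{Visible Observables.}
An \emph{observable} is a family of smooth functions of $\theta$, one for each choice of widths. Vector fields and differential operators are families in the same sense, and all identities below hold for all widths at once. We write $\phi\,\partial_{b_\ell}$ for the field that moves $b_\ell$ with velocity $\phi$, that is, $\sum_v\phi(v)\,\partial/\partial b_\ell(v)$. The same notation applies to $K_\ell$ and $w_j$. The \emph{generators} are the gradient fields and the scaling fields
\[
\delta_\ell(x)\,\partial_{b_\ell},\qquad(\delta_\ell(x)\otimes h_{\ell-1}(x))\,\partial_{K_\ell},\qquad b_\ell\,\partial_{b_\ell},\qquad K_\ell\,\partial_{K_\ell}.
\]
When noise is allowed, we add the generator $\Delta=\sum_{v\in V_1}\partial^2/\partial b_1(v)^2$. The next four lemmas hold both with and without noise.

Let $\mathcal O$ be the linear span of the observables $D_1\cdots D_rf_\theta(x)$, where $r\ge0$ and the $D_i$ are generators. An observable is \emph{visible} if, for every $k$, it has the same Taylor polynomial of degree $k$ at $\theta=0$ as some element of $\mathcal O$. An operator is \emph{admissible} if it maps visible observables to visible observables. The generators are admissible. So are linear combinations, products and commutators of admissible operators.

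\begin{lemma}\label{lem:visible}
A visible observable that is a polynomial of degree at most $k$ is, on $B$-bounded networks, a uniform limit of finite linear combinations of the functions $\Out_{\rho,x}$. The runs have batch size one, and they are noiseless if $\Delta$ is not used.
\end{lemma}
\begin{proof}
Each generator is a derivative of a step in which one hyperparameter $s$ is nonzero. If $s$ is a decay rate, the derivative at $s=0$ is minus the scaling field. If $s$ is a learning rate, the derivative for the example $(x,1)$ minus that for $(x,0)$ is the gradient field. If $s=\sqrt{\tau_1}$, the second derivative of the expectation is $\Delta$. By composing steps, every $G\in\mathcal O$ becomes a linear combination of partial derivatives of outputs with respect to hyperparameters.

Our observable equals $\sum_{j\le k}\frac1{j!}\partial_s^jG(s\theta)|_{s=0}$ for some $G\in\mathcal O$. For $s\in[0,1]$ the map $\theta\mapsto s\theta$ is itself a step. So the observable is also a linear combination of partial derivatives of outputs. By Lemma~\ref{lem:smooth}, one-sided difference quotients converge to these uniformly.
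\end{proof}

The \emph{part of degree $j$} in a block is obtained by multiplying that block by $s$ in the argument and taking the Taylor coefficient of $s^j$ at $0$. For a field we apply this to its velocity.

\begin{lemma}\label{lem:parts}
The part of any degree, in any block, of a visible observable is visible. The same operation preserves admissibility of fields that move a single block.
\end{lemma}
\begin{proof}
Let $N$ be the scaling field of the block. It multiplies a monomial of degree $i$ in that block by $i$. Given $j\le k$, choose a polynomial $p$ with $p(j)=1$ that vanishes at the other integers in $[0,k]$. For visible $F$, the visible observable $p(N)F$ agrees to order $k$ with the part of degree $j$. As $k$ is arbitrary, that part is visible.

For a field $X$, use the map $X\mapsto[N,X]$ in place of $N$. It multiplies terms of degree $i$ by $i-1$ if $X$ moves the block in question, and by $i$ otherwise. We obtain admissible fields that agree with the desired part to any given order. Their values on a visible observable then agree to that order too.
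\end{proof}

Call a feature \emph{bias-free} if it does not involve the biases.

\begin{lemma}\label{lem:fields}
Let $1\le\ell\le L-1$, let $p$ be a polynomial, and let $\phi$ be a bias-free feature of layer $\ell$. The fields
\[
p(b_\ell)\,\partial_{b_\ell},\qquad(p(b_\ell)\otimes1)\,\partial_{K_\ell},\qquad b_1\,\partial_{w_j},\qquad\phi\,\partial_{b_\ell}
\]
are admissible, and so is $J_i=(1\otimes1)\,\partial_{K_i}$ for every $i\in[L]$.
\end{lemma}
\begin{proof}
We discard nonzero constant factors, such as $\sigma(0)$ and $\sigma'(0)$. If the velocity of $Y$ does not depend on the blocks that $X$ moves, then $[Y,X]$ is the derivative of $X$ along $Y$. Such derivatives therefore preserve admissibility.

\emph{Step 1: removing the upper layers.} Since $\delta_L=1$, the constant part of the gradient field of $K_L$ is $J_L$. Suppose that $J_{\ell+1},\dots,J_L$ are admissible. The part of $\delta_\ell$ of degree one in each of $K_{\ell+1},\dots,K_L$, and of degree zero in $b_{\ell+1},\dots,b_L$, is
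$\sigma'(z_\ell)\,K_{\ell+1}^*\cdots K_L^*1$.
Differentiating along $J_{\ell+1},\dots,J_L$ replaces the last factor by $1$. Hence the fields
\begin{equation}\label{eq:local}
\sigma'(z_\ell(x))\,\partial_{b_\ell},\qquad(\sigma'(z_\ell(x))\otimes h_{\ell-1}(x))\,\partial_{K_\ell}
\end{equation}
are admissible. Their constant parts, with $x=(1,\dots,1)$, are $1\,\partial_{b_\ell}$ and $J_\ell$. By downward induction this holds for all $\ell$.

\emph{Step 2: polynomials in a bias.} Suppose an admissible field that moves one block depends on $b_\ell$ only through $\sigma'(b_\ell)$, or only through $\sigma''(b_\ell)$, and does so linearly. Then that signal can be replaced by any $p(b_\ell)$. Indeed, both functions have infinitely many nonzero Taylor coefficients. Lemma~\ref{lem:parts} gives arbitrarily high powers of $b_\ell$, and differentiating along $1\,\partial_{b_\ell}$ gives the lower ones.

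In \eqref{eq:local}, take the parts of degree zero in every block except $b_\ell$. We get $\sigma'(b_\ell)\,\partial_{b_\ell}$ and $(\sigma'(b_\ell)\otimes1)\,\partial_{K_\ell}$, with $x$ in place of $1$ when $\ell=1$. Replacing $\sigma'$ by a polynomial, and taking $x$ to be $(1,\dots,1)$ or a basis vector, gives the first three fields of the lemma.

\emph{Step 3: messages.} The first field in \eqref{eq:local} has part $\sigma''(b_\ell)(K_\ell h_{\ell-1})\,\partial_{b_\ell}$ of degree one in $K_\ell$. By Step 2, $(K_\ell h_{\ell-1})\,\partial_{b_\ell}$ is admissible. For $\ell=1$ this gives $w_j\,\partial_{b_1}$. For $\ell\ge2$, its part of degree zero in $K_{\ell-1}$ and degree one in $b_{\ell-1}$ is
\begin{equation}\label{eq:up}
(K_\ell b_{\ell-1})\,\partial_{b_\ell}.
\end{equation}
Next, the part of $\delta_\ell\,\partial_{b_\ell}$ of degree zero in $K_\ell$ and $b_\ell$ is $g_\ell\,\partial_{b_\ell}$. For $\ell=L-1$ this is $a\,\partial_{b_{L-1}}$. For $\ell\le L-2$, take degree one in $K_{\ell+1},\dots,K_L$ and degree zero in $b_{\ell+2},\dots,b_L$, and differentiate along $J_{\ell+2},\dots,J_L$. The result is $(K_{\ell+1}^*\sigma'(b_{\ell+1}))\,\partial_{b_\ell}$. By Step 2 we obtain
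\begin{equation}\label{eq:down}
(K^*_{\ell+1}b_{\ell+1})\,\partial_{b_\ell}.
\end{equation}

\emph{Step 4: all bias-free features.} Consider the bias-free features $\phi$ for which $\phi\,\partial_{b_\ell}$ is admissible. They form a linear space in each layer, and they include $1$, $w_j$ and $a$. Differentiating $b_\ell^2\,\partial_{b_\ell}$ along $\phi\,\partial_{b_\ell}$ and then along $\psi\,\partial_{b_\ell}$ shows that they are closed under products. Differentiating \eqref{eq:up} along $\phi\,\partial_{b_{\ell-1}}$, and \eqref{eq:down} along $\phi\,\partial_{b_{\ell+1}}$, shows that they are closed under the kernels and their adjoints.
\end{proof}

For $p:\R\to\R$, let $\theta^p$ be obtained from $\theta$ by replacing $K_\ell$ with $K_\ell+p(b_\ell)\otimes1$ for all $\ell\le L-1$.

\begin{lemma}\label{lem:stats}
The observable $b_L$ is visible. If $t=\av\phi$ with $\phi$ bias-free, and $p$ is a polynomial, then $\theta\mapsto t(\theta^p)$ is visible. In particular $t$ is visible.
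\end{lemma}
\begin{proof}
Both $b_L$ and $K_L\cdots K_{\ell+1}b_\ell$ are, up to nonzero factors, homogeneous parts of $f_\theta(x)$. Applying $J_{\ell+1},\dots,J_L$ to the latter gives $\av{b_\ell}$, and then $\phi\,\partial_{b_\ell}$ gives $t$. Finally, $t(\theta^p)$ is the finite sum $\sum_jY^jt/j!$, where $Y=\sum_{\ell\le L-1}(p(b_\ell)\otimes1)\,\partial_{K_\ell}$.
\end{proof}

\paragraph{Effectivity.}
These proofs are constructive. They use only inputs in $\{0,1\}^d$, and the Taylor coefficients of $\sigma$ at $0$ are rational. Suppose a polynomial observable is produced by the operations above with rational coefficients. Then, given a rational error, we can compute rational runs and coefficients that achieve this error in Lemma~\ref{lem:visible}.

\begin{proof}[Proof of Theorem~\ref{thm:wl}]
(b)$\Rightarrow$(a). Fix a noiseless run and an input, and write the output as a list of operations as in Lemma~\ref{lem:smooth}. All intermediate signals are uniformly bounded. Replacing $\sigma$ and $\sigma'$ by close polynomial approximations on a large interval therefore changes the output by a uniformly small amount. After this replacement, each signal is a combination of features whose coefficients are polynomials in tree statistics. So the output is a uniform limit of polynomials in tree statistics, each of which is bounded.

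(a)$\Rightarrow$(b). Lemmas~\ref{lem:visible} and~\ref{lem:stats} give the claim for $b_L$, and also
\begin{equation}\label{eq:encoded}
t(\theta_i^p)-t({\theta'_i}^{p})\to0
\end{equation}
for every bias-free statistic $t$ and polynomial $p$. By uniform approximation on $[-B,B]$, \eqref{eq:encoded} holds for every continuous $p$. It remains to recover the hidden biases.

Fix an integer $M\ge2$. Let $\psi(y)=\lfloor y\rfloor$ when the fractional part of $y$ is at most $1-1/M$, and interpolate linearly elsewhere. For $0\le j<M$, define the encoder
\[
p_j(b)=4B\,\psi(Mb+j/M).
\]
For each $b$, the value $p_j(b)$ lies in $4B\mathbb Z$ for all but at most one $j$. Let the decoder $q$ equal $4Bi$ on $[4Bi-B,4Bi+B]$ for each $i\in\mathbb Z$, and interpolate linearly elsewhere. Then $|q(y)-y|\le B$.

Write $\tilde K_\ell$ for the kernels of $\theta^{p_j}$. Define a network $\hat\theta_j$ by keeping $K_L,b_L$ and setting, for $\ell\le L-1$,
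\[
r_\ell=q(\tilde K_\ell1),\qquad\hat K_\ell=\tilde K_\ell-r_\ell\otimes1,\qquad\hat b_\ell=\frac{r_\ell}{4BM}.
\]
We have $\tilde K_\ell1=K_\ell1+p_j(b_\ell)$ and $|K_\ell1|\le B$. Hence $|r_\ell-p_j(b_\ell)|\le2B$ everywhere, and $r_\ell=p_j(b_\ell)$ wherever $p_j(b_\ell)\in4B\mathbb Z$. It follows that $|\hat b_\ell-b_\ell|\le3/M$. Moreover $\hat K_\ell-K_\ell=e_\ell\otimes1$, where $|e_\ell|\le2B$ and the average of $\av{|e_\ell|}$ over $j$ is at most $2B/M$.

All the networks $\hat\theta_j$ are $(3B+3)$-bounded, so their kernels and adjoints are bounded on both $L^1$ and $L^\infty$. Let $t=\av\phi$ for an arbitrary feature $\phi$. Induction on $\phi$, with errors measured in $L^1$, gives
\begin{equation}\label{eq:decoded}
\frac1M\sum_{j}|t(\hat\theta_j)-t(\theta)|\le\frac{C_{t,B}}M
\end{equation}
for every $B$-bounded $\theta$.

For fixed $M$ and $j$, approximate $q$ by polynomials. This shows that $t(\hat\theta_j)$ is a uniform limit of polynomials in the bias-free statistics of $\theta^{p_j}$. By \eqref{eq:encoded} and \eqref{eq:decoded}, $\limsup_i|t(\theta_i)-t(\theta'_i)|\le2C_{t,B}/M$. Letting $M\to\infty$ proves (b).

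The last assertion follows from Lemma~\ref{lem:quotient} by taking constant sequences, since any two networks are $B$-bounded for some $B$.
\end{proof}

\section{Proofs for Compression of Training}\label{app:dense}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
The letter $A$ denotes a bound of the form $(2+B+T)^{c_L}$, which may increase from line to line. A superscript $t$ refers to the state after $t$ steps, while $K_\ell$ and $b_\ell$ denote the initial blocks. Let $\bar\eta_s$ be the largest learning rate in step $s$, and let $\E_s$ average over the examples $(x',y')$ of that step.

\emph{Step 1: unrolling the run.} The update rule gives
\begin{align}
z_\ell^t(x)&=\gamma K_\ell h^t_{\ell-1}(x)+\gamma'b_\ell+\beta-\sum_{s<t}\E_s\Big[c^s\delta^s_\ell(x')\big(\alpha_s\av{h^s_{\ell-1}(x')h^t_{\ell-1}(x)}+\alpha'_s\big)\Big],\label{eq:z}\\
g^t_{\ell-1}(x)&=\gamma K_\ell^*\delta_\ell^t(x)-\sum_{s<t}\alpha_s\,\E_s\Big[c^sh^s_{\ell-1}(x')\av{\delta_\ell^s(x')\delta_\ell^t(x)}\Big].\label{eq:g}
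\end{align}
Here $\gamma,\gamma'\in[0,1]$ and $\alpha_s,\alpha'_s\in[0,\bar\eta_s]$ depend only on $t$, $\ell$ and the hyperparameters. Let $Z_v$ be the Brownian motion of neuron $v$. The noise term $\beta(v)$ is a sum of its successive increments with nondecreasing weights in $[0,1]$. By summation by parts, $\beta$ lies in twice the absolutely convex hull of the signals $v\mapsto Z_v(u)$, $0\le u\le T$.

The quantities $h,c,\sigma',\sigma''$ are bounded by $1$ in absolute value. If $|\delta_\ell|\le D$ throughout the run, then $|K_\ell^t|\le B+TD$, and so $|g_{\ell-1}|,|\delta_{\ell-1}|\le(B+TD)D$. Starting from $\delta_L=1$, we see that all these quantities are at most $A$. This holds for both $\theta$ and $\theta_S$.

\emph{Step 2: the complexity of all reachable signals.} Fix a hidden layer $\ell$. For a class $\mathcal F$ of signals on it, possibly depending on the noise, put
\[
R(\mathcal F)=\E\sup_{\phi\in\mathcal F}\Big|\frac1m\sum_{i=1}^m\varepsilon_i\phi(v_i)\Big|,
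\]
with independent uniform neurons $v_i$ and signs $\varepsilon_i$. This quantity is subadditive and is unchanged by taking absolutely convex hulls. For a $\Lambda$-Lipschitz function $\psi$, the contraction principle \citep[Theorem~4.12]{lt} gives
$R(\psi\circ\mathcal F)\le2\Lambda R(\mathcal F)+|\psi(0)|/\sqrt m$.
Since $4uv=(u+v)^2-(u-v)^2$, it also gives
\begin{equation}\label{eq:product}
R(\mathcal F\cdot\mathcal F')\le4D\big(R(\mathcal F)+R(\mathcal F')\big)
\end{equation}
for classes bounded by $D$. Denseness gives
\[
R(\{K_\ell\phi:\|\phi\|_\infty\le1\})=\E\Big\langle\Big|\frac1m\sum_i\varepsilon_iK_\ell(v_i,\cdot)\Big|\Big\rangle\le\frac B{\sqrt m},
\]
and likewise for $K^*_{\ell+1}$ and for the single signal $b_\ell$. By Doob's inequality, the Brownian signals have complexity at most $2\sqrt{T/m}$.

Let $\mathcal H_\ell(r)$ and $\mathcal D_\ell(r)$ be the classes of signals $h_\ell(x)$ and $\delta_\ell(x)$ of $\rho\theta$. Here $x$ ranges over all inputs, and $\rho$ over all runs of length at most $T$ with $\sum_s\bar\eta_s\le r$. These classes increase with $r$. Put $Q(r)=R(\mathcal H_\ell(r))+R(\mathcal D_\ell(r))$.

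Assign to step $s$ an interval of length $\bar\eta_s$, and place these intervals consecutively in $[0,r]$. The sum in \eqref{eq:z} becomes an integral $\int_0^r\phi_u\,du$, with $\phi_u$ in twice the absolutely convex hull of $\mathcal D_\ell(u)$. The sum in \eqref{eq:g} for $g_\ell$ has the same form, with $A$ times the hull of $\mathcal H_\ell(u)$. So the corresponding classes of signals $z_\ell$ and $g_\ell$ have complexity at most $A(m^{-1/2}+\int_0^rQ)$. Contraction and \eqref{eq:product} now give
\[
Q(r)\le A\Big(m^{-1/2}+\int_0^rQ(u)\,du\Big).
\]
The function $Q$ is bounded and monotone, so Gr\"onwall's inequality yields $Q(T)\le e^A/\sqrt m$.

\emph{Step 3: the sampling error.} Put $S_0=V_0$, $S_L=V_L$, $\mathcal H_\ell=\mathcal H_\ell(T)$ and $\mathcal D_\ell=\mathcal D_\ell(T)$. Let $e_\ell(\mathcal F)$ be the supremum over $\mathcal F$ of the absolute difference between the means on $V_\ell$ and on $S_\ell$. Sampling without replacement is dominated by sampling with replacement for convex functions of the sample sum (\citealp[Theorem~4]{hoeffding}; the proof applies to vectors). Symmetrization therefore gives $\E e_\ell(\mathcal F)\le2R(\mathcal F)$. Define
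\[
\mathcal E=\sum_{\ell=1}^{L-1}\Big[e_\ell(\mathcal H_\ell\mathcal H_\ell)+e_\ell(\mathcal D_\ell\mathcal D_\ell)
+\operatorname*{avg}_{u\in S_{\ell+1}}e_\ell\big(K_{\ell+1}(u,\cdot)\mathcal H_\ell\big)
+\operatorname*{avg}_{u\in S_{\ell-1}}e_\ell\big(K_\ell(\cdot,u)\mathcal D_\ell\big)\Big].
\]
The sets $S_\ell$ are independent of each other and of the noise. Step 2 and \eqref{eq:product} give $\E\,\mathcal E\le e^A/\sqrt m$.

\emph{Step 4: stability.} Fix the sample, the noise and a run, and mark the signals of the subnetwork with a tilde. Using normalized norms, put
\[
H^t_\ell=\sup_x\|z^t_\ell(x)-\tilde z^t_\ell(x)\|_{L^1(S_\ell)},\qquad G^t_\ell=\sup_x\|\delta^t_\ell(x)-\tilde\delta^t_\ell(x)\|_{L^1(S_\ell)}.
\]
Let $U_t=\sum_{\ell=1}^L(H^t_\ell+G^t_\ell)$ and $I_t=\mathcal E+\sum_{s<t}\bar\eta_sU_s$. Both networks satisfy \eqref{eq:z} and \eqref{eq:g}, with the same coefficients and noise terms. In the equations for $\theta$, replace each mean over a layer by the mean over its sample. This costs at most $A\mathcal E$. Then subtract the equations for $\theta_S$ one factor at a time, using Step 1 and $|c^s-\tilde c^s|\le H_L^s$. We obtain
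\[
H^t_\ell\le A(H^t_{\ell-1}+I_t),\qquad G^t_\ell\le A(H^t_\ell+G^t_{\ell+1}+I_t),
\]
where $H^t_0=G^t_L=0$. Hence $U_t\le AI_t$, so $I_{t+1}\le(1+A\bar\eta_t)I_t$ and $U_t\le e^A\mathcal E$. Since $\mathcal E$ does not depend on the run, Step 3 proves the stated bound.

Finally, for some fixed sample the expectation over the noise alone is at most $C/\sqrt m$. A run of $n$ steps has length at most $2n$, which gives the bound on the saturation width.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:limit}]
Theorem~\ref{thm:wl}, applied to pairs of subsequences, shows that (i) and (ii) are equivalent. Clearly (iii) implies (ii). For the converse, regard the outputs of a network as one bounded function of the input and of the noiseless run of length at most $T$. Step 4 above also applies to two $B$-dense networks of equal widths, with $\mathcal E$ replaced by the largest difference between their entries. So the functions coming from networks of width at most $m$ form a compact set in the supremum norm. By Theorem~\ref{thm:dense}, those coming from all $B$-dense networks form a totally bounded set. In such a set, pointwise convergence implies uniform convergence.
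\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:relu}]
Take a continuous piecewise linear function on $[0,1]$ with $n$ sign changes. A small enough multiple $z$ of it has $|z|\le1/100$ and is the preactivation of the only neuron of $V_2$ in a $1$-dense network. Set $a=1$ and $b_3=0$. Make one step on the example $(x,1)$, with learning rate $1$ on $b_2$ and all other hyperparameters zero. The new output at input $0$ is at least $0.48$ if $z(x)>0$, and at most $0.01$ if $z(x)<0$.

For a network of width at most $m$, the interval $[0,1]$ splits into $O(m^2)$ intervals and points on which every preactivation has constant sign. On each of them $\delta_2$ is constant and $c$ is monotone in $x$. The new output at $0$ is then a function of $c$ with at most $m+1$ linear pieces. So it crosses the level $1/4$ only $O(m^3)$ times as $x$ varies. It remains to take $n$ large.
\end{proof}

\section{Proofs for Sparse Networks}\label{app:sparse}

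\begin{proof}[Proof of Corollary~\ref{cor:imitate}]
Take $V_1=V_2=[k]$ with $k>B^2$. Let $K_2$ act as the identity, let $b_1(v)=b_2(v)=v/k$, and set the other blocks to zero. Choose polynomials $p_1,\dots,p_k$ such that the signals $p_j(b_1)$ are orthonormal. Consider the features $\phi_j=p_j(b_1)$ and $\psi_j=p_j(b_2)$. In every $B$-dense network, the Cauchy--Schwarz inequality gives
\[
\Big(\sum_j\av{\psi_jK_2\phi_j}\Big)^2\le B^2\sum_{i,j}\av{\psi_i\psi_j}\av{\phi_i\phi_j}.
\]
In our network the two sides are $k^2$ and $B^2k$, so the inequality fails. Theorem~\ref{thm:wl} completes the proof.
\end{proof}

From now on $d=2$, $L=3$ and $K=K_2$. A \emph{matrix expression} is a rational linear combination of products of $K$, $K^*$ and multiplications by rational polynomials in $w_1$ or in $a$, which maps signals on $V_1$ to signals on $V_1$. We identify it with its matrix in the standard basis. Its transpose is again a matrix expression. By Schur's test, its operator norm has a computable bound on $B$-bounded networks. For an $N\times N$ matrix write $\|A\|^2=\frac1N\sum_{u,v}A_{uv}^2$.

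Call an observable \emph{estimable} if the following holds. Given a rational $\alpha>0$, we can compute a rational linear combination of outputs $\Out_{\rho,x}$, with batch size one, that is within $\alpha$ of it on all $B$-bounded networks.

\begin{lemma}[Noise Reveals Cycles]\label{lem:cycles}
For matrix expressions $A,A_1,\dots,A_q$ and an integer $r\ge2$, the observables
\[
\Big\langle\prod_{j=1}^q\diag A_j\Big\rangle\qquad\text{and}\qquad\frac1{|V_1|}\sum_{u,v}A_{uv}^r
\]
are estimable, by a single algorithm that takes the expressions and $r$ as input.
\end{lemma}
\begin{proof}
We use $w_2$ as a register for noise. By Lemma~\ref{lem:fields}, $Y=b_1\,\partial_{w_2}$ is admissible. Hence so are
\[
\Gamma=\tfrac12[[\Delta,Y],Y]=\sum_v\frac{\partial^2}{\partial w_2(v)^2},\qquad
w_2\,\partial_{w_2}=[w_2\,\partial_{b_1},Y]+b_1\,\partial_{b_1}.
\]
Let $t$ be a bias-free statistic with rational coefficients, and let $\xi$ be a standard Gaussian signal on $V_1$. The expectation of $t$ after replacing $w_2$ by $w_2+\xi$ is the finite sum $\sum_j\Gamma^jt/(2^jj!)$. A suitable polynomial in $w_2\,\partial_{w_2}$ then sets $w_2=0$. Thus $\E\,t|_{w_2=\xi}$ is a visible polynomial. By Lemma~\ref{lem:visible} and the paragraph on effectivity, it is estimable.

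Let $\zeta_j(y)\in\{\pm1\}$ encode the $j$th binary digit of the Gaussian distribution function at $y$. The signals $\zeta_j=\zeta_j(\xi)$ consist of independent uniform signs. As in the trace estimator of \citet{hutch},
\begin{align*}
\E\Big\langle\prod_{j=1}^q\zeta_j\cdot(A_j\zeta_j)\Big\rangle&=\Big\langle\prod_{j=1}^q\diag A_j\Big\rangle,\\
\E\big\langle(A\zeta_1)\cdots(A\zeta_{r-1})\cdot A(\zeta_1\cdots\zeta_{r-1})\big\rangle&=\frac1{|V_1|}\sum_{u,v}A_{uv}^r.
\end{align*}
Rational polynomials are dense in $L^p$ of the Gaussian measure for every finite $p$. So a polynomial as close to $\zeta_j$ as we wish can be found by enumeration. By \eqref{eq:norms}, substituting such polynomials changes the left sides by an amount that we can make uniformly and computably small. After the substitution, both have the form $\E\,t|_{w_2=\xi}$.
\end{proof}

Define the \emph{defect} of an $N\times N$ matrix by
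\[
\mathrm{def}(A)=\|A^\top A-I\|^2+\frac1N\sum_{u,v}A_{uv}^2(A_{uv}-1)^2.
\]
It vanishes on permutation matrices. By Lemma~\ref{lem:cycles}, the defect of a matrix expression is estimable.

\begin{lemma}[Rounding]\label{lem:round}
If $\mathrm{def}(A)\le\gamma^2$, there is a permutation matrix $\Pi$ with $\|A-\Pi\|\le19\gamma$.
\end{lemma}
\begin{proof}
Round each entry to the nearer of $0$ and $1$, obtaining a matrix $Z$. The distance to the other value is at least $1/2$, so $\|A-Z\|\le2\gamma$. We have $\|AA^\top-I\|=\|A^\top A-I\|\le\gamma$. Hence the Euclidean lengths of the rows of $A$ differ from $1$ by at most $\gamma$ in root mean square. For $Z$ the corresponding bound is $3\gamma$.

Let $N_u$ be the number of ones in row $u$ of $Z$. Every integer $i\ge0$ satisfies $|i-1|\le6(\sqrt i-1)^2$, so $\sum_u|N_u-1|\le54\gamma^2N$. The same holds for columns. Deleting at most $108\gamma^2N$ ones leaves a partial permutation matrix with at least $N-162\gamma^2N$ ones. Complete it to a permutation matrix $\Pi$. Then $\|Z-\Pi\|^2\le270\gamma^2$, and $2+\sqrt{270}<19$.
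\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
The pairs of an input and a run of at most $n$ steps with batch size one form a finite union of cubes. By Lemma~\ref{lem:smooth}, the outputs of sparse networks are uniformly bounded and equi-Lipschitz on this set. The Arzel\`a--Ascoli theorem gives a finite $1/n$-net of sparse networks. So the saturation width is finite.

Suppose that $\sat_B(\mathcal S;n,1/n)\le m(n)$ for a computable function $m$. Let a test $\mathcal T$ and a rational $\alpha>0$ be given. After adding unused generators we may assume $k\ge3$. We index the generators by $s\in\mathbb Z_k=\{0,\dots,k-1\}$.

\emph{Step 1: from permutations to a network.} For permutations $\pi=(\pi_s)$ of $V$, define a network $\theta_\pi$ with
\[
V_1=V\times\mathbb Z_k,\qquad V_2=V\times\mathbb Z_k\times\{0,1\}.
\]
The neuron $(v,s,i)$ has the two parents $(v,s-1)$ and $(\pi_s^iv,s)$, and $K$ averages a signal over them. Each neuron of $V_1$ has four children, and $K^*$ averages over those. Put $w_1(v,s)=s/k$ and $a(v,s,i)=(2s+i)/(2k)$. Set $w_2$ and all biases to zero. Then $\theta_\pi$ is sparse.

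\emph{Step 2: reading the permutations back.} Use Lagrange interpolation to choose polynomials $P_s$ in $w_1$ and $Q_{s,i}$ in $a$ that, in $\theta_\pi$, are the indicators of $V\times\{s\}$ and $V\times\{(s,i)\}$. Define the matrix expressions
\[
M_{s,i}=8P_sK^*Q_{s,i}KP_{s-1},\qquad U=\sum_sM_{s,0},\qquad
A_s=\sum_{j=0}^{k-1}U^j\,U^\top M_{s,1}\,(U^\top)^j.
\]
These expressions depend only on $k$. In $\theta_\pi$, the matrix $M_{s,i}$ sends the indicator of $(v,s-1)$ to that of $(\pi_s^iv,s)$, and it vanishes on the other copies of $V$. So $U$ shifts the copies cyclically, and $A_s$ acts as $\pi_s$ on each copy.

\emph{Step 3: an observable whose supremum is close to the value.} Extend $\chi$ to a multilinear polynomial. For any network, evaluate each word $\omega_j$ on the matrices $A_s$, with transposes in place of inverses, and put
\[
F(\theta)=\big\langle\chi(\diag\,\omega_1(A),\dots,\diag\,\omega_q(A))\big\rangle.
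\]
Then $F(\theta_\pi)=\val(\mathcal T,\pi)$. Now let $\theta$ be any $B$-bounded network, and put $\gamma^2=\sum_s\mathrm{def}(A_s)$. Lemma~\ref{lem:round} gives permutation matrices $\Pi_s$ with $\|A_s-\Pi_s\|\le19\gamma$. The operator norms of the $A_s$ have computable bounds. Replacing one letter at a time therefore bounds $\|\omega_j(A)-\omega_j(\Pi)\|$ by a computable multiple of $\gamma$. Diagonal entries are bounded by the operator norm, and $\av{|\diag X|}\le\|X\|$. Hence, for a computable integer $C$,
\[
F(\theta)\le\val(\mathcal T,\Pi)+C\gamma\le\val(\mathcal T)+C\gamma.
\]
Define $\Psi=F-(C^2/\alpha)\sum_s\mathrm{def}(A_s)$. Since $C\gamma-C^2\gamma^2/\alpha\le\alpha$, we have
\begin{equation}\label{eq:psi}
\Psi(\theta_\pi)=\val(\mathcal T,\pi),\qquad\Psi(\theta)\le\val(\mathcal T)+\alpha\quad\text{for every $B$-bounded }\theta.
\end{equation}

\emph{Step 4: a finite search.} By Lemma~\ref{lem:cycles}, we can compute a combination $\sum_ic_i\Out_{\rho_i,x_i}$ that is within $\alpha$ of $\Psi$ on all $B$-bounded networks. Choose $n$ larger than $\sum_i|c_i|/\alpha$ and larger than the number of steps of each $\rho_i$. By assumption, each $\theta_\pi$ has a $B$-bounded proxy $\theta'$ of width at most $m(n)$. This proxy satisfies $\Psi(\theta')\ge\Psi(\theta_\pi)-3\alpha$.

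Let $\Psi^*$ be the maximum of $\Psi$ over $B$-bounded networks of width at most $m(n)$. By \eqref{eq:psi},
\[
\val(\mathcal T)-3\alpha\le\Psi^*\le\val(\mathcal T)+\alpha.
\]
There are finitely many choices of widths. For each, $\Psi$ is a known rational polynomial on a compact rational polytope. So $\Psi^*$ can be computed to within $\alpha$, which gives $\val(\mathcal T)$ to within $4\alpha$. As $\mathcal T$ and $\alpha$ were arbitrary, this contradicts Theorem~\ref{thm:bclv}.
\end{proof}

\end{document}
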